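\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts}

\def\BP{{\mathbb P}}
\def\BE{{\mathbb E}}
\def\BZ{{\mathbb Z}}
\def\bc{{\boldsymbol C}}
\def\cc{{\boldsymbol c}}
\def\xx{{\boldsymbol x}}
\def\one{{\boldsymbol 1}}
\def\dd{{\rm d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\endpf{\hfill $\Box$ \vskip0.5cm}
\def\proof{\noindent{\it Proof.\ }}

\begin{document}

\title{A Threshold for the Dynamic Rencontre Problem under Nonlinear Attachment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let a random permutation grow one element at a time, the new element starting a cycle with weight $\theta$ or joining a given cycle of size $n$ with weight $\mu_n$, where $\sum 1/\mu_n=\infty$. For the Chinese Restaurant Process, $\mu_n=n$, Gnedin and Stark proved that the proportion of steps at which the permutation is a derangement has lower limit $0$ and upper limit $1$. We find how far this result extends. It remains true when $\mu_n\gg n/\log\log n$, whereas for $\mu_n=o(n/\log\log n)$ the proportion converges almost surely. For $\mu_n\sim an/\log\log n$ the limit points fill an explicit interval inside $(0,1)$. If also $\sum\mu_n^{-2}<\infty$, with no regularity of the weights assumed, we give necessary and sufficient conditions for convergence in probability, for almost sure convergence, and for oscillation between $0$ and $1$. An example shows that the last assumption cannot be dropped.
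\end{abstract}

\section{Introduction}

A uniform random permutation of large degree is a derangement, meaning that it has no fixed points, with probability close to $1/e$. When permutations of degrees $1,2,\ldots$ are built from one another by a growth rule, it is natural to ask whether this probability is also a frequency. Does a single long run of the rule produce derangements in a definite proportion of the steps? If it does not, how widely does the proportion vary, and how much must the rule be altered to make it settle?

Gnedin and Stark \cite{GS} posed this dynamic form of the rencontre problem and answered it for the Chinese Restaurant Process (CRP): the proportion of steps with any given number of fixed points has lower limit $0$ and upper limit $1$. They recovered a limit by measuring the proportion in continuous time, where the cycle counts form a tandem of ${\rm M/M/}\infty$ queues with service rates $1,2,3,\ldots$ Subsequent work on the evolution of the cycles includes the scaling limit of Galganov and Ilienko \cite{GI} and the functional limit theorems of Garza and Wang \cite{GW}. These concern convergence in distribution.

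A tandem with other service rates $\mu_1,\mu_2,\ldots$ also defines a growth rule, in which a cycle of size $n$ attracts the new element with weight $\mu_n$. We keep the original discrete time and ask for which weights the oscillation found in \cite{GS} occurs. Throughout we assume $\sum1/\mu_n=\infty$, so that new cycles keep appearing.

The threshold lies just below the linear weights of the CRP. If $\mu_n\gg n/\log\log n$, the proportion of steps spent in any given state of the first $k$ cycle counts still oscillates between $0$ and $1$ (Corollary \ref{above}). The order $n/\log\log n$ is best possible. For all weights of smaller order these proportions converge almost surely (Theorem \ref{below}). For $\mu_n\sim an/\log\log n$ the proportion of derangements has a positive lower limit and an upper limit less than $1$, and we compute both (Theorem \ref{critical}).

Irregular weights need not be comparable with $n/\log\log n$. Provided $\sum\mu_n^{-2}<\infty$, the behaviour is decided by the averages
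\begin{equation}\label{bn}
b_n:=\frac1n\sum_{i<n}\frac{i}{\mu_i}.
\end{equation}
The proportions converge in probability exactly when $b_n\to\infty$, which is also the condition for the absence of macroscopic cycles (Theorem \ref{weak}). They converge almost surely exactly when $\sum n^{-1}e^{-ab_n}$ is finite for every $a>0$, and oscillate between $0$ and $1$ exactly when it is infinite for every $a>0$ (Theorem \ref{test}).

In terms of the tandem, a proportion of steps is a time average weighted by the increments of the degree. For nonrandom weights, phenomena of this kind are well known. A series of exponentials appears in Hill's condition \cite{Hill} for the summability of coin tosses, and our critical case is a law of Erd\H{o}s--R\'enyi type \cite{ER}; see \cite{Book, KS} for weighted sums of independent variables. H\"ormann \cite{Hormann} showed that the almost sure central limit theorem survives under averaging methods close to the C\'esaro method. In our problem the weights are random, they are generated by the same queue whose states they weigh, and they can be very uneven in time. Much of the proof is devoted to these three points.

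\section{Background}

Fix $\theta>0$ and positive weights satisfying
\begin{equation}\label{nonexpl}
\mu_1=1,\qquad \sum_{n=1}^\infty\frac1{\mu_n}=\infty.
\end{equation}
The first condition is a normalisation. Given the permutation $\Pi^{(n)}$ of $\{1,\ldots,n\}$, element $n+1$ forms a new cycle with probability proportional to $\theta$, and takes a uniformly chosen position in a given cycle of size $i$ with probability proportional to $\mu_i$. Rules of this form were proposed for clustering by Lu, Li and Dunson \cite{LLD}, who consider superlinear weights. Power weights also appear in \cite{Gnedin}, Section 13.

Let $\bc_k^{(n)}$ be the vector of the numbers of cycles of sizes $1,\ldots,k$ in $\Pi^{(n)}$. Until Section \ref{crit}, $k\geq1$ and $\cc\in\BZ_+^k$ are arbitrary and fixed. Put
$$
A_n:=\frac1n\,\#\{m\leq n:\bc_k^{(m)}=\cc\},\qquad
\pi=\pi(\cc):=\prod_{i=1}^k e^{-\theta/\mu_i}\frac{(\theta/\mu_i)^{c_i}}{c_i!},
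$$
and $A_0:=0$. Derangements correspond to $k=1$, $\cc=0$, $\pi=e^{-\theta}$. Note that
\begin{equation}\label{slow}
|A_{n'}-A_n|\leq 1-n/n',\qquad n\leq n'.
\end{equation}

We use the standard embedding in continuous time \cite{AK, Tavare}, read as a tandem of queues as in \cite{GS}. Cycles are born at the points $s_1<s_2<\ldots$ of a Poisson process of rate $\theta$ on $(0,\infty)$. Cycle $j$ reaches size $n$ at time $s_j+\tau_{j,n}$, where
$$
\tau_{j,n}:=\sum_{i<n}\xi_{j,i}/\mu_i
$$
and the $\xi_{j,i}$ are independent unit exponential variables. At time $t$, let $X_j(t)$ be the size of cycle $j$, $K(t)$ the number of cycles, $N(t)=\sum_jX_j(t)$ the degree, and $\bc_k(t)=(C_1(t),\ldots,C_k(t))$ the vector of small counts. Let ${\cal F}_t$ be the history up to time $t$.

By (\ref{nonexpl}) there is no explosion. (If the series in (\ref{nonexpl}) converged, only finitely many cycles would be born before explosion, and $\bc_k^{(n)}$ would be eventually constant.) The $n$th jump of $N$ produces $\Pi^{(n)}$. Writing $A(t):=A_{N(t)}$ and
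$$
S(u,v):=\int_{(u,v]}\big(\one\{\bc_k(s)=\cc\}-\pi\big)\,\dd N(s),
$$
we therefore have $S(0,t)=N(t)(A(t)-\pi)$.

The marking theorem for Poisson processes gives two facts. First, for each $n$ the points $s_j+\tau_{j,n}$ form a Poisson process whose rate increases to $\theta$. In particular,
\begin{equation}\label{KN}
K(t)\sim\theta t,\qquad N(t)/t\to\infty\qquad{\rm a.s.}
\end{equation}
Second, the $C_i(t)$ are independent Poisson variables with means tending to $\theta/\mu_i$. The process $\bc_k(\cdot)$ is an irreducible Markov chain relative to $({\cal F}_t)$, with limit law $\pi(\cdot)$. It leaves $\cc$ at rate
$$
q:=\theta+\sum_{i=1}^k\mu_ic_i.
$$

\section{Decoupling the degree from the queue}

To separate the integrand of $S$ from the integrator we use random colouring, a device familiar from the decoupling of quadratic forms and $U$-statistics \cite{dlPG}. Paint the cycles red or blue by independent tosses of a fair coin. The two colours form independent copies of the process, each with parameter $\theta/2$. Let $N^{\rm red}(t)$ be the total size of the red cycles, and let $Y(t)\in\BZ_+^k$ be the vector of small counts of the blue cycles. For a bounded function $g$ on $\BZ_+^k$, with supremum norm $\|g\|$, define
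$$
\bar g(s):=g(Y(s))-\BE\, g(Y(s)),\qquad S_g(u,v):=\int_{(u,v]}\bar g(s)\,\dd N^{\rm red}(s).
$$
We write $\BE^*$ for the average over the colours, with the uncoloured process held fixed.

\begin{lemma}\label{decouple}
For every $\varepsilon>0$ there is a bounded function $g$ such that, almost surely, for all sufficiently large $v$ and all $0\leq u<v$,
$$
|S(u,v)-2\,\BE^*S_g(u,v)|\leq\varepsilon N(v).
$$
\end{lemma}

\proof
The functions $\xx\mapsto\prod_i y_i^{x_i}$, $y\in(1/2,1)^k$, span a dense subspace of $c_0(\BZ_+^k)$. Indeed, if a summable array annihilates them all, its generating function vanishes on $(1/2,1)^k$, so the array is zero. Choose a finite combination $h(\xx)=\sum_y\alpha_y\prod_iy_i^{x_i}$ which is uniformly within $\varepsilon/3$ of $\one\{\xx=\cc\}$, and let
$$
g(\xx):=\sum_y\alpha_y\prod_i(2y_i-1)^{x_i}.
$$
Since each cycle is blue with probability $1/2$, we have $\BE^*g(Y(s))=h(\bc_k(s))$.

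Suppose that at time $s$ some cycle grows to a size larger than $k$. This cycle is not counted in $\bc_k(s)$, so under $\BE^*$ its colour is independent of $Y(s)$. The contribution of this jump to $2\,\BE^*S_g$ is thus $h(\bc_k(s))-\BE\, h(\bc_k(s))$, the expectation being evaluated as a function of nonrandom time. It differs from the contribution to $S$ by at most $2\varepsilon/3+o(1)$ as $s\to\infty$. The other jumps make bounded contributions, and by (\ref{KN}) there are at most $kK(v)=o(N(v))$ of them.
\endpf

Given the red cycles, $S_g$ is an integral against a fixed measure. For such integrals there is an exponential bound.

\begin{lemma}\label{conc}
Let $g$ be bounded and $\varepsilon>0$. There exist $B,\gamma>0$ such that
$$
\BP\left[\,\Big|\int\bar g\,\dd\nu\Big|>\varepsilon V\right]\leq Be^{-\gamma V/w}
$$
for all $V,w>0$ and every nonrandom measure $\nu$ on $[0,\infty)$ which has total mass at most $V$ and satisfies $\nu[m,m+1)\leq w$ for all integers $m$.
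\end{lemma}

\proof
We may assume $0\leq g\leq1$. Cycle $j$ has size at most $k$ for the time $\sigma_j:=\tau_{j,k+1}$. Write $\sigma$ for a generic copy, and choose $\eta>0$ with $\BE e^{2\eta\sigma}<\infty$. Then choose an integer $r\geq1$ such that
$$
\theta\,\BE[\sigma e^{\eta(\sigma+2)};\,\sigma>r]\leq\varepsilon/6 .
$$
Let $Y'$ count only the blue cycles with $\sigma_j\leq r$. Replacing $Y$ by $Y'$ changes $\int g(Y)\dd\nu$ by at most $H:=\sum\nu[s_j,s_j+\sigma_j)$, the sum being over the blue cycles with $\sigma_j>r$. We have
$$
\nu[s,s+\sigma)\leq w(\sigma+2),\qquad \int_0^\infty\nu[s,s+\sigma)\,\dd s\leq\sigma V.
$$
Campbell's formula and the inequality $e^x-1\leq xe^x$ give $\BE H\leq\varepsilon V/6$ and $\log\BE e^{\eta H/w}\leq\eta\varepsilon V/(6w)$. Hence
$$
\BP[H>\varepsilon V/3]\leq e^{-\eta\varepsilon V/(6w)}.
$$

The variable $\int_{[m,m+1)}g(Y')\dd\nu$ lies between $0$ and $\nu[m,m+1)$, and depends only on the cycles born in $(m-r,m+1)$. These variables are therefore independent when $m$ runs over a residue class modulo $r+1$. The squares of their ranges sum to at most $wV$. Applying Hoeffding's inequality to each class, we see that $\int g(Y')\dd\nu$ deviates from its mean by more than $\varepsilon V/2$ with probability at most
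$$
2(r+1)\exp\left(-\frac{\varepsilon^2V}{2(r+1)^2w}\right).
$$
Since $1/6+1/3+1/2=1$, the lemma follows.
\endpf

\section{Time averages below the threshold}

Our first result needs only an upper bound on the weights.

\begin{theorem}\label{below}
If $\mu_n=o(n/\log\log n)$, then $A_n\to\pi$ almost surely.
\end{theorem}

\proof
We first show that, almost surely, as the integer $m\to\infty$,
\begin{equation}\label{incr}
N(m+1)-N(m)=o\left(\frac{N(m+1)}{\log\log N(m+1)}\right).
\end{equation}
The number of cycles that reach size $n$ during $(m,m+1]$ is Poisson with mean at most $\theta$, so it exceeds $\log x$ with probability $O(x^{-2})$. By the Borel--Cantelli lemma, for all large $m$ and all $n$ this number is at most $\log((m+1)n)$.

Fix $\varepsilon>0$ and let $r_n:=\lceil\varepsilon n/\log\log n\rceil$. For large $n$ we have $\max_{i\leq n}\mu_i\leq r_n/2$, and Chernoff's bound gives
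$$
\BP[\tau_{j,n}-\tau_{j,n-r_n}\leq1]\leq\BP[\xi_{1,1}+\cdots+\xi_{1,r_n}\leq r_n/2]\leq e^{-r_n/6}.
$$
So, almost surely, for all large $n$ and all $j\leq n^2$, cycle $j$ needs more than unit time to grow from size $n-r_n$ to size $n$.

Now let $m$ be large and put $x:=\sqrt{N(m+1)}$; then $m+1\leq x^2$ by (\ref{KN}). The cycles with $X_j(m+1)\leq x$ contribute at most $3x\log x$ to $N(m+1)-N(m)$. A cycle with $X_j(m+1)=n>x$ has $j\leq x^2\leq n^2$, so it contributes at most $r_n\leq2\varepsilon n/\log\log x$. The total is at most $3x\log x+2\varepsilon x^2/\log\log x$, which proves (\ref{incr}).

Relation (\ref{incr}) holds for $N^{\rm red}$ as well. It implies $N^{\rm red}(m+1)\sim N^{\rm red}(m)$ and
$$
w(t):=\max_{m\leq t}\big(N^{\rm red}(m+1)-N^{\rm red}(m)\big)=o\left(\frac{N^{\rm red}(t)}{\log\log N^{\rm red}(t)}\right).
$$
Condition on the red cycles, which almost surely make no jump at an integer time. Fix $\rho>1$ and let $u_i$ be the time at which $N^{\rm red}$ reaches $\lceil\rho^i\rceil$. Apply Lemma \ref{conc} to the restriction of $\dd N^{\rm red}$ to $[0,u_i]$, with $V=\lceil\rho^i\rceil$ and $w=w(u_i)$. Since $V/(w\log i)\to\infty$, the bounds are summable, and $S_g(0,u_i)=o(\rho^i)$ a.s. Between $u_i$ and $u_{i+1}$ the value of $S_g(0,t)$ changes by at most $2\|g\|((\rho-1)\rho^i+1)$. Letting $\rho\downarrow1$ we obtain $S_g(0,t)=o(N(t))$ a.s., for each bounded $g$.

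As $|S_g(0,t)|\leq2\|g\|N(t)$, Fubini's theorem and bounded convergence give $\BE^*S_g(0,t)=o(N(t))$ a.s. By Lemma \ref{decouple}, $S(0,t)=o(N(t))$ a.s.
\endpf

For instance, take $\theta=1$, keep $\mu_n=n$ up to any fixed size $n_0\geq3$, and put $\mu_n=n/(\log\log n)^2$ for $n>n_0$. Then the proportion of derangements tends to the classical value $1/e$.

\section{Growth of the degree}

In this section and the next we assume, in addition to (\ref{nonexpl}), that
\begin{equation}\label{square}
\sum_{n=1}^\infty\mu_n^{-2}<\infty.
\end{equation}
This condition is familiar from balls-in-bins processes with feedback \cite{Oliveira}. It keeps each cycle within a bounded time lag of a nonrandom schedule. Namely, let
$$
\bar\tau_n:=\sum_{i<n}\frac1{\mu_i},\qquad W_j:=\sup_n|\tau_{j,n}-\bar\tau_n|.
$$
The $W_j$ are i.i.d., and $\BE W_j^2<\infty$ by Doob's inequality. Hence $W_j/s_j\to0$ a.s. Define
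$$
f(t):=\#\{n:\bar\tau_n\leq t\},\qquad F(t):=\sum_n(t-\bar\tau_n)_+,\qquad R(t):=\frac{F(t)}{f(t)}\quad(t\geq0).
$$
The function $F$ is convex with right derivative $f$. Changing the order of summation gives $F(\bar\tau_n)=nb_n$, so that $R(\bar\tau_n)=b_n$.

For $j\geq0$ define $t_j$ by $F(t_j)=2^j$, and let $d_j:=t_{j+1}-t_j$ be the doubling times. By convexity, for $j\geq1$,
\begin{equation}\label{convex}
\frac{2^{j-1}}{d_{j-1}}\leq f(t_j)\leq\frac{2^j}{d_j}.
\end{equation}
Consequently
\begin{equation}\label{Rd}
d_j\leq2d_{j-1},\qquad R(t_j)\geq d_j,\qquad \tfrac12d_{j+1}\leq R(t)\leq4d_{j-1}\quad{\rm for~}t_j\leq t\leq t_{j+1}.
\end{equation}
With the convention $\inf\varnothing=\infty$, put
\begin{equation}\label{astar}
a^*:=\inf\Big\{a>0:\sum_n\frac{e^{-ab_n}}{n}<\infty\Big\},\qquad
a':=\inf\Big\{a>0:\sum_je^{-ad_j}<\infty\Big\}.
\end{equation}

\begin{lemma}\label{doubling}
The conditions $b_n\to\infty$, $R(t)\to\infty$ and $d_j\to\infty$ are equivalent. If they fail, then $a^*=a'=\infty$. In all cases $a^*/4\leq a'\leq8a^*$.
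\end{lemma}

\proof
The minimum of $R$ on $[\bar\tau_n,\bar\tau_{n+1})$ is $b_n$. Together with (\ref{Rd}) this gives the equivalence. Since $nb_n$ increases,
\begin{equation}\label{half}
b_m\leq2b_n\quad{\rm for~}n/2\leq m\leq n.
\end{equation}
So if the conditions fail, both series in (\ref{astar}) diverge for every $a$. Assume from now on that they hold.

By (\ref{convex}) there are at most $2^{j+1}/d_{j+1}$ indices $n$ with $t_j\leq\bar\tau_n<t_{j+1}$. Each of them satisfies $1/n\leq2^{-j}b_n$ and $b_n\geq d_{j+1}/2$. As $xe^{-ax}\leq(2/a)e^{-ax/2}$, they contribute at most $4(ad_{j+1})^{-1}e^{-ad_{j+1}/4}$ to the first series. Thus $a^*\leq4a'$.

Conversely, fix a large $i$ and consider the indices $j$ with $2^i\leq f(t_{j+1})<2^{i+1}$. For these, $d_j\geq2^{j-i-1}$ by (\ref{convex}). Also $2^ib_{2^i}\leq F(t_{j+1})=2^{j+1}$. The numbers $2^{j-i-1}$ are therefore distinct powers of two, each at least $b_{2^i}/4$. Using (\ref{half}), the contribution of these $j$ to the second series is at most
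$$
\sum_{r\geq0}\exp(-a2^rb_{2^i}/4)\leq2\exp(-ab_{2^i}/4)\leq4\sum_{2^{i-1}<n\leq2^i}\frac{e^{-ab_n/8}}{n}.
$$
Thus $a'\leq8a^*$.
\endpf

Say that a set $\cal J$ of cycles has density $\kappa$ if $\#\{j\in{\cal J}:s_j\leq t\}/t\to\kappa$. Let $N_{\cal J}(t):=\sum_{j\in\cal J}X_j(t)$.

\begin{lemma}\label{clock}
Almost surely, for every set $\cal J$ with a density $\kappa$ and every $\varepsilon>0$, there is a finite $D\geq 0$ such that
$$
(\kappa-\varepsilon)F(t-D)\leq N_{\cal J}(t)\leq(\kappa+\varepsilon)F(t+D)\quad\mbox{for all }t.
$$
If $b_n\to\infty$, then $F(t+D)\sim F(t)$ for every $D$, and $N_{\cal J}(t)/F(t)\to\kappa$. In that case $N(t)\sim\theta F(t)$ a.s.
\end{lemma}

\proof
Let $K_\pm(x):=\#\{j\in{\cal J}:s_j\pm W_j\leq x\}$. Since $W_j/s_j\to0$, both functions satisfy $K_\pm(x)/x\to\kappa$ as $x\to\infty$, and both vanish near $-\infty$. So for some $D$ and all real $x$,
\begin{equation}\label{Kpm}
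(\kappa-\varepsilon)(x-D)_+\leq K_+(x)\leq K_-(x)\leq(\kappa+\varepsilon)(x+D)_+.
\end{equation}
The number of cycles in $\cal J$ having size at least $n$ at time $t$ lies between $K_+(t-\bar\tau_n)$ and $K_-(t-\bar\tau_n)$. Summing over $n$ proves the first assertion. If $b_n\to\infty$, then $(\log F)'=1/R\to0$, which gives the rest.
\endpf

\section{A series test for the time averages}

We need one estimate in each direction. The first says that large deviations of $S$ do not occur when $R$ is large enough. For a finite family $\cal I$ of disjoint intervals $(u,v]\subset(0,\infty)$, put
$$
R({\cal I}):=\sum_{(u,v]\in\cal I}R(v),\qquad
S({\cal I}):=\frac1{R({\cal I})}\sum_{(u,v]\in\cal I}\frac{S(u,v)}{f(v)}.
$$
Thus $S({\cal I})$ is a convex combination of the ratios $S(u,v)/F(v)$.

\begin{lemma}\label{upper}
Suppose $b_n\to\infty$. For every $\varepsilon>0$ there is $\gamma>0$ with the following property. If ${\cal I}_1,{\cal I}_2,\ldots$ are nonrandom nonempty families whose least right endpoints tend to infinity, and $\sum_ie^{-\gamma R({\cal I}_i)}<\infty$, then $\limsup_i|S({\cal I}_i)|\leq\varepsilon$ a.s.
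\end{lemma}

\proof
Take $g$ from Lemma \ref{decouple}, with $\varepsilon/(2\theta)$ in place of $\varepsilon$, and define $S_g({\cal I})$ in the same way as $S({\cal I})$. Since $N\sim\theta F$, we have $\limsup|S({\cal I}_i)-2\BE^*S_g({\cal I}_i)|\leq\varepsilon/2$, and $S_g({\cal I}_i)$ is bounded uniformly in $i$ and in the colouring. By Fatou's lemma it suffices to prove that $\limsup|S_g({\cal I}_i)|\leq\varepsilon/4$ a.s.

For an integer $r\geq1$, call a red cycle $j$ regular if $W_j\leq r$ and at most $r$ red cycles are born in $[\lfloor s_j\rfloor,\lfloor s_j\rfloor+1)$. By the law of large numbers the irregular red cycles have a nonrandom density $\kappa_r$, and $\kappa_r\to0$ as $r\to\infty$. Fix $r$ with $2\|g\|\kappa_r\leq\varepsilon/8$.

From each $S_g(u,v)$ discard the jumps of irregular cycles and the jumps in $(v-r,v]$. By Lemma \ref{clock} these number at most $(\kappa_r+o(1))F(v)$. Therefore
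$$
|S_g({\cal I}_i)|\leq\frac\varepsilon8+o(1)+\frac1{R({\cal I}_i)}\Big|\int\bar g\,\dd\nu_i\Big|,
$$
where, for $(u,v]\in{\cal I}_i$, the measure $\nu_i$ gives mass $1/f(v)$ to each jump of a regular cycle in $(u,v-r]$. This measure is determined by the red cycles. Almost surely its total mass is at most $V_i:=2\theta R({\cal I}_i)$ for all large $i$.

We claim that $\nu_i[m,m+1)\leq w:=r(2r+2)$ for every $m$. The interval $[m,m+1)$ meets at most one of the intervals $(u,v-r]$. Suppose a regular cycle $j$ reaches size $n$ at a time in their intersection. Then $\bar\tau_n\leq\tau_{j,n}+r\leq v$, so $n\leq f(v)$. For a given $n$, the birth time $s_j$ lies in an interval of length $2r+1$ determined by $m$ and $n$, and at most $r(2r+2)$ regular cycles are born in such an interval. This proves the claim.

By Lemma \ref{conc}, applied conditionally on the red cycles, the probability that $\nu_i$ has mass at most $V_i$ while $|\int\bar g\,\dd\nu_i|>\varepsilon R({\cal I}_i)/8$ is at most $Be^{-\gamma R({\cal I}_i)}$. Here $B$ and $\gamma$ do not depend on the families. The Borel--Cantelli lemma completes the proof.
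\endpf

The second estimate produces long sojourns. The use of L\'evy's conditional Borel--Cantelli lemma for this purpose follows \cite{GS}.

\begin{lemma}\label{sojourn}
Let $[u_i,v_i]\subset[1,\infty)$ be nonrandom intervals with $v_i\leq u_{i+1}-1$ and $\sum_ie^{-q(v_i-u_i)}=\infty$. Let $G_i\in{\cal F}_{u_i-1}$ satisfy $\BP[G_i]\to1$. Then, almost surely, for infinitely many $i$ the event $G_i$ occurs and $\bc_k(\cdot)=\cc$ throughout $[u_i,v_i]$.
\end{lemma}

\proof
Let $E_i\in{\cal F}_{u_{i+1}-1}$ be the event in question and $p_i:=e^{-q(v_i-u_i)}$. Given $\eta>0$, choose a finite set $\Gamma$ of states such that $G_i':=G_i\cap\{\bc_k(u_i-1)\in\Gamma\}$ has probability at least $1-\eta$ for all large $i$. By irreducibility there is $\delta>0$ with
$$
\BP[E_i\,|\,{\cal F}_{u_i-1}]\geq\delta p_i\one_{G_i'}.
$$
For finite $x$, the event $G=\{\sum p_i\one_{G_i'}\leq x\}$ has probability at most $\eta$, since otherwise $x\geq\sum p_i\BP[G\cap G_i']=\infty$. So the conditional probabilities have an infinite sum with probability at least $1-\eta$. Apply L\'evy's lemma and let $\eta\to0$.
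\endpf

A sojourn that covers several doublings pushes the proportion close to $1$. For an integer $D\geq1$, let $\Omega_D$ be the event that
$$
\tfrac12\theta F(t-D)\leq N(t)\leq2\theta F(t+D)\quad\mbox{for all }t.
$$
By Lemma \ref{clock} these events increase to an event of probability one. For an integer $m\geq4$ put
$$
I_j:=[t_j-D,\,t_{j+m}+D],\qquad n_j:=\lfloor\theta2^{j+m-1}\rfloor .
$$
By (\ref{Rd}) the length of $I_j$ is at most $2^md_j+2D$. On $\Omega_D$, all permutations with degree in $(\theta2^{j+1},n_j]$ are produced during $I_j$. Hence, for large $j$,
\begin{equation}\label{push}
A_{n_j}\geq1-2^{3-m}\quad\mbox{on the event }\ \Omega_D\cap\{\bc_k(\cdot)=\cc\mbox{ throughout }I_j\}.
\end{equation}
If instead the chain stays in some state $\cc'\neq\cc$ throughout $I_j$, then $A_{n_j}\leq2^{3-m}$ on $\Omega_D$.

Let $M^{(n)}$ be the size of the longest cycle of $\Pi^{(n)}$.

\begin{theorem}\label{weak}
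Under {\rm (\ref{nonexpl})} and {\rm (\ref{square})} the following are equivalent:
\begin{itemize}
\item[\rm(a)] $b_n\to\infty$;
\item[\rm(b)] $A_n\to\pi$ in probability;
\item[\rm(c)] $M^{(n)}/n\to0$ almost surely.
\end{itemize}
If they fail, $A_n$ does not converge in probability even to a random limit.
\end{theorem}

\proof
Assume (a). Every sequence of times tending to infinity has a subsequence $(u_i)$ with $R(u_i)\geq i$. Lemma \ref{upper} with ${\cal I}_i=\{(0,u_i]\}$ shows that $A(u_i)\to\pi$ a.s. Hence
\begin{equation}\label{inprob}
A(t)\to\pi\quad\mbox{in probability as }t\to\infty.
\end{equation}
If $t$ is defined by $\theta F(t)=n$, then $N(t)/n\to1$, so (b) follows from (\ref{slow}). Further, with $D=\sup_j(W_j-s_j)_+<\infty$, no cycle has size larger than $f(t+D)$ at time $t$. As $f(t+D)=o(F(t))$, we obtain (c).

Now suppose that (a) fails. Let $t$ be the first time at which some cycle reaches size $n$. Then $t\leq s_1+W_1+\bar\tau_n$. Apply (\ref{Kpm}) to the set of all cycles, with $\varepsilon=\theta$. For $D'=D+s_1+W_1$ we get
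$$
N(t)\leq\sum_{i\leq n}K_-(t-\bar\tau_i)\leq2\theta\sum_{i\leq n}(\bar\tau_n-\bar\tau_i+D')=2\theta n(b_n+D').
$$
Since $\liminf b_n<\infty$, this gives $\limsup M^{(n)}/n>0$ a.s., and (c) fails.

By Lemma \ref{doubling} there are $d<\infty$ and infinitely many $j$ with $d_j\leq d$; let $j\to\infty$ through these. Fix $D$ and $m$, and let $E_j$ be the event that $\bc_k(\cdot)=\cc$ throughout $I_j$. The Markov property and convergence to equilibrium give
$$
\liminf_j\BP[E_j\cap G]\geq\pi e^{-q(2^md+2D)}\,\BP[G]
$$
for $G\in\bigcup_s{\cal F}_s$, and hence by approximation for all $G\in{\cal F}_\infty$. Suppose $A_n\to\zeta$ in probability, and take $G=\Omega_D\cap\{\zeta<1-2^{3-m}\}$. By (\ref{push}) the left side is zero, so $\BP[G]=0$. Letting $D,m\to\infty$ we find that $\zeta=1$ a.s. Sojourns in another state $\cc'$ show in the same way that $\zeta=0$ a.s., a contradiction.
\endpf

The almost sure behaviour is governed by the abscissa of convergence $a^*$ of the series $\sum n^{-1}e^{-ab_n}$, defined in (\ref{astar}).

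\begin{theorem}\label{test}
Under {\rm (\ref{nonexpl})} and {\rm (\ref{square})} the following hold almost surely.
\begin{itemize}
\item[\rm(i)] If $a^*=0$, then $A_n\to\pi$.
\item[\rm(ii)] If $0<a^*<\infty$, then $0<\liminf A_n<\pi<\limsup A_n<1$.
\item[\rm(iii)] If $a^*=\infty$, then $\liminf A_n=0$ and $\limsup A_n=1$.
\end{itemize}
\end{theorem}

\proof
By Lemma \ref{doubling} we may replace $a^*$ by $a'$, and in cases (i) and (ii) we have $b_n\to\infty$ and $d_j\to\infty$.

(i) Fix an integer $p\geq1$ and define $u_i$ by $F(u_i)=2^{i/p}$. By (\ref{Rd}), $\sum_ie^{-\gamma R(u_i)}<\infty$ for every $\gamma>0$. Lemma \ref{upper} gives $A(u_i)\to\pi$. Since $N(u_{i+1})/N(u_i)\to2^{1/p}$, inequality (\ref{slow}) yields $\limsup|A_n-\pi|\leq1-2^{-1/p}$. Let $p\to\infty$.

(ii) We begin with the outer inequalities. Take $\gamma$ from Lemma \ref{upper} for $\varepsilon=\theta\pi/16$, and an integer $m$ with $\gamma m>a'$. Let ${\cal I}_j$ consist of the intervals $(t_{i-1},t_i]$ with $j<i\leq j+m$. By (\ref{Rd}), $R({\cal I}_j)\geq m\min_{j<i\leq j+m}d_i$, so
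$$
\sum_je^{-\gamma R({\cal I}_j)}\leq m\sum_ie^{-\gamma md_i}<\infty .
$$
Hence for every large $j$ there is $i\in(j,j+m]$ with $S(t_{i-1},t_i)\geq-2\varepsilon2^i$. The number of permutations in state $\cc$ produced during $(t_{i-1},t_i]$ is then at least
$$
\pi\big(N(t_i)-N(t_{i-1})\big)-2\varepsilon2^i=\big(\tfrac38+o(1)\big)\theta\pi2^i\geq\theta\pi2^{j-1}.
$$
So $A(t)\geq\theta\pi2^{j-1}/N(t_{j+m+1})$ for $t_{j+m}\leq t\leq t_{j+m+1}$, and $\liminf A_n\geq\pi2^{-m-2}>0$. The same conclusion for a state $\cc'\neq\cc$ shows that $\limsup A_n<1$.

For the inner inequalities choose $\delta\in(0,1)$ with $q\delta<a'$, and let $[u_j,v_j]:=[t_{j+1}-\delta d_j,\,t_{j+1}]$. By convexity $F(u_j)\leq(1-\delta/2)F(v_j)$. For $\varepsilon>0$ let $G_j:=\{|A(u_j-1)-\pi|\leq\varepsilon\}$. By (\ref{inprob}), Lemma \ref{sojourn} applies once finitely many $j$ are dropped. Since $N(u_j-1)\sim N(u_j)$, for infinitely many $j$ we have
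$$
1-A(v_j)=\big(1-A(u_j)\big)\frac{N(u_j)}{N(v_j)}\leq(1-\pi+\varepsilon)(1-\delta/2)+o(1).
$$
For small $\varepsilon$ this gives $\limsup A_n>\pi$. Now use the same events $G_j$ with sojourns in a state $\cc'\neq\cc$, choosing $\delta$ according to the exit rate of $\cc'$. Then $A(v_j)\leq(\pi+\varepsilon)(1-\delta/2)+o(1)$ infinitely often, so $\liminf A_n<\pi$.

(iii) Fix $D$ and $m$. We select a subsequence of the intervals $I_j$ to which Lemma \ref{sojourn} applies, with sure events in the role of the $G_i$. If $\liminf d_j<\infty$, take a sufficiently sparse sequence of indices along which $d_j$ is bounded. If $d_j\to\infty$, the intervals with $j$ in a residue class modulo $m+1$ are eventually separated by gaps longer than $1$. Since $\sum_j\exp(-q2^md_j)=\infty$, this series diverges along one of the classes, and we take that class.

In both cases (\ref{push}) gives $\limsup A_n\geq1-2^{3-m}$ a.s.\ on $\Omega_D$. Letting $D,m\to\infty$ we get $\limsup A_n=1$. The same conclusion for a state $\cc'\neq\cc$ shows that $\liminf A_n=0$.
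\endpf

If $n/\mu_n=o(\log\log n)$, then (\ref{square}) holds and $b_n=o(\log\log n)$, so $a^*=\infty$. This gives the counterpart of Theorem \ref{below}, which contains Theorem 1 of \cite{GS} as the case $\mu_n=n$.

\begin{corollary}\label{above}
If {\rm (\ref{nonexpl})} holds and $\mu_n(\log\log n)/n\to\infty$, then $\liminf A_n=0$ and $\limsup A_n=1$ almost surely.
\end{corollary}

The weak and strong laws have different thresholds. For $\mu_n\sim n/\sqrt{\log\log n}$ the proportion of derangements tends to $e^{-\theta}$ in probability, although almost every path oscillates between $0$ and $1$. Also, a change in very few weights of the CRP can restore the strong law. If $\mu_n=n^{1/3}$ when $n$ is a perfect square and $\mu_n=n$ otherwise, then (\ref{square}) holds and $b_n$ is of order $n^{1/6}$, so $a^*=0$.

Finally we show that (\ref{square}) cannot be omitted from Theorems \ref{weak} and \ref{test}. Let
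$$
\mu_n=n^{-6}\ \mbox{ if } n=2^{5^r}\mbox{ for some }r\geq0,\qquad\mu_n=n^5\ \mbox{ otherwise}.
$$
Then (\ref{nonexpl}) holds. For $n=2^{5^r}$ and $n<m\leq n^5$ we have $b_m\geq n^7/m\geq m^{2/5}$. Thus $b_m\to\infty$ and $a^*=0$.

Let $n=2^{5^r}\to\infty$ and $T=n^{7/2}$. Since $\bar\tau_n=O(n^{6/5})$, the number of cycles of size larger than $n$ at time $T$ is Poisson with mean at least
$$
\tfrac12\theta T\,\BP[\tau_{1,n}\leq T/4]\,\BP[n^6\xi_{1,n}\leq T/4]\to\infty .
$$
So with probability tending to one, some cycle reaches size $n+1$ before time $T$, and when this first happens there are at most $2\theta T$ cycles. At that moment the degree is $O(n^{9/2})$, and $\bc_k(\cdot)$ leaves its state at rate $O(n^{7/2})$. The leading cycle goes on to size $n^5$ in mean time at most $n^{-4}$. With probability tending to one, $\bc_k(\cdot)$ does not move in the meantime. Hence $\min(A_{n^5},1-A_{n^5})\to0$ in probability, and the proportion does not converge to $\pi$ even in probability.

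\section{Derangements at the threshold}\label{crit}

From now on $k=1$ and $\cc=0$, so that $A_n$ is the proportion of derangements among $\Pi^{(1)},\ldots,\Pi^{(n)}$. Let $\pi_i:=e^{-\theta}\theta^i/i!$ and
$$
L(z):=\pi_0+\sum_{i=1}^\infty\pi_i\frac{z}{z+i},\qquad z>-1.
$$
Since $\BP[C_1(t)=0]=\exp\{-\theta(1-e^{-t})\}=\sum_i\pi_ie^{-it}$, the ratio $L(z)/z$ is, for $z>0$, the Laplace transform of this probability. So $L$ is the function used in \cite{GS} to study the busy period. It increases strictly from $-\infty$ to $1$, with $L(0)=e^{-\theta}$. Its zero $-\beta\in(-1,0)$ gives the exponential decay rate of the tail of the busy period (\cite{GS}, Theorem 4). Define
\begin{equation}\label{J}
J(x):=\int_{e^{-\theta}}^x\frac{L^{-1}(y)}{y}\,\dd y,\qquad0<x<1,
\end{equation}
where $L^{-1}$ is the inverse function, and set $J=\infty$ elsewhere. The function $J$ decreases strictly to $0$ on $(0,e^{-\theta}]$ and increases strictly on $[e^{-\theta},1)$. Since $L^{-1}(0)=-\beta$, and $1-L(z)\sim\theta/z$ as $z\to\infty$,
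\begin{equation}\label{Jends}
J(x)\sim\beta\log\frac1x\quad(x\to0),\qquad J(x)\sim\theta\log\frac1{1-x}\quad(x\to1).
\end{equation}
For each $a>0$ the equation $J(x)=a$ therefore has exactly two roots, $0<x_-(a)<e^{-\theta}<x_+(a)<1$.

Extend the arrivals to negative times, and let $(\widetilde C(s),\,s\in{\mathbb R})$ be the resulting stationary ${\rm M/M/}\infty$ queue. It is reversible, and it coincides with $C_1(\cdot)$ from some finite time on.

\begin{lemma}\label{ldp}
As $\ell\to\infty$, the variables $\int_0^\infty\one\{\widetilde C(\ell x)=0\}e^{-x}\dd x$ satisfy the large deviation principle with speed $\ell$ and rate function $J$.
\end{lemma}

\proof
The generator $Q$ of the queue is self-adjoint on $L^2$ of the Poisson law $(\pi_i)$. Its eigenvalues are $0,-1,-2,\ldots$, and its eigenfunctions, the Charlier polynomials, form a basis. For real $u$ let $Q_u$ be the sum of $Q$ and the operator of multiplication by $u\one_{\{0\}}$. It is again self-adjoint with compact resolvent. Let $\Lambda(u)$ be its largest eigenvalue. Then $\Lambda$ is $1$-Lipschitz and $\Lambda(0)=0$.

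Let $u\neq0$. The equation $Q_u\phi=z\phi$ reads $(z-Q)\phi=u\phi(0)\one_{\{0\}}$. For $z=0$, taking the scalar product with the constant function gives $\phi(0)=0$, and then $\phi=0$. For $z>-1$, $z\neq0$, we have
$$
\big((z-Q)^{-1}\one_{\{0\}}\big)(0)=\sum_i\frac{\pi_i}{z+i}=\frac{L(z)}z .
$$
So such a $z$ is an eigenvalue exactly when $u=z/L(z)$, and the eigenfunction then has $\phi(0)\neq0$. The displayed sum decreases between its poles, so $z/L(z)$ is an increasing bijection of $(-\beta,\infty)$ onto $\mathbb R$. Therefore $\Lambda$ is its inverse, and $\Lambda(u)=uL(\Lambda(u))$.

We claim that for every integrable function $\varphi$ on $(0,\infty)$,
\begin{equation}\label{mgf}
\frac1\ell\log\BE\exp\left(\ell\int_0^\infty\varphi(x)\one\{\widetilde C(\ell x)=0\}\dd x\right)\to\int_0^\infty\Lambda(\varphi(x))\dd x .
\end{equation}
Both sides are $1$-Lipschitz in $\varphi$ for the $L^1$ norm. So it suffices to treat a step function that takes values $u_1,\ldots,u_p$ on consecutive intervals of lengths $h_1,\ldots,h_p$ and vanishes afterwards. By the Feynman--Kac formula the expectation equals $\langle1,\prod_ie^{\ell h_iQ_{u_i}}1\rangle$, which is at most $\exp(\ell\sum_ih_i\Lambda(u_i))$. Restricting to paths which are at $0$ at all the division points, the expectation is at least $\pi_0\prod_i(e^{\ell h_iQ_{u_i}}\one_{\{0\}})(0)$. By the spectral theorem, the $i$th factor is at least a positive constant times $e^{\ell h_i\Lambda(u_i)}$, because the top eigenfunction does not vanish at $0$. This proves (\ref{mgf}).

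For $\varphi(x)=ve^{-x}$ the limit in (\ref{mgf}) is $\Psi(v)=\int_0^vL(\Lambda(u))\dd u$, which is finite and differentiable on $\mathbb R$. By the G\"artner--Ellis theorem (\cite{DZ}, Theorem 2.3.6), the large deviation principle holds with rate equal to the Legendre transform of $\Psi$. The derivative $\Psi'(v)=L(\Lambda(v))$ increases from $0$ to $1$. At $x=\Psi'(v)$ the Legendre transform has derivative $v=L^{-1}(x)/x$, and it vanishes at $\Psi'(0)=e^{-\theta}$. So it equals $J$ on $(0,1)$. It is infinite elsewhere by (\ref{Jends}) and convexity.
\endpf

\begin{theorem}\label{critical}
Let $\mu_1=1$ and $\mu_n\sim an/\log\log n$, where $0<a<\infty$. Then, almost surely, the set of limit points of the proportion of derangements is the interval $[x_-(a),x_+(a)]$.
\end{theorem}

\proof
Conditions (\ref{nonexpl}) and (\ref{square}) hold, and $b_n\to\infty$, so $N\sim\theta F$. From $\bar\tau_n\sim a^{-1}\log n\log\log n$ and $f(t-1)\leq F(t)\leq tf(t)$ we get
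$$
\log\log N(t)\sim\log t\quad{\rm a.s.}
$$
In particular $N(t)$ grows faster than any power of $t$. Put $\ell=\ell(t):=a^{-1}\log t$. The jump rate of $N$ is $\lambda(t)=\theta+\sum_{j\leq K(t)}\mu_{X_j(t)}$. Cycles of size at most $\sqrt{N(t)}$ contribute $O(t\sqrt{N(t)})$ to both $\lambda(t)$ and $N(t)$. For the other cycles $\mu_{X_j(t)}\sim X_j(t)/\ell$ uniformly. Hence $\lambda(t)\sim N(t)/\ell$.

Let $U(t):=\int_0^t\lambda(s)\dd s$. By the time-change theorem for counting processes, $N$ is a unit Poisson process evaluated at $U$. So $\sup_{s\leq t}|N(s)-U(s)|=O(U(t)^{2/3})$ a.s. The set $\{s\leq t:C_1(s)=0\}$ consists of at most $K(t)+1=O(t)$ intervals. It follows that
$$
A(t)=\frac1{U(t)}\int_0^t\one\{C_1(s)=0\}\lambda(s)\dd s+o(1).
$$
Substitute $s=t-\ell x$. Since $(\log U)'\sim1/\ell$, the probability densities $\ell\lambda(t-\ell x)/U(t)$, $0\leq x\leq t/\ell$, converge pointwise to $e^{-x}$. By Scheff\'e's lemma they converge in $L^1$. Thus, almost surely,
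$$
A(t)-Z(t)\to0,\qquad\mbox{where}\quad Z(t):=\int_0^\infty\one\{\widetilde C(t-\ell x)=0\}e^{-x}\dd x .
$$
By stationarity and reversibility, Lemma \ref{ldp} applies to $Z(t)$. Note that $e^{-\ell J(x)}=t^{-J(x)/a}$.

Outside any open neighbourhood of $[x_-(a),x_+(a)]$ the infimum of $J$ exceeds $a$. So $Z(t)$ lies outside this neighbourhood with probability $O(t^{-1-\delta})$, for some $\delta>0$. By the Borel--Cantelli lemma this happens for only finitely many integers $t$. As $N(t+1)\sim N(t)$, inequality (\ref{slow}) shows that all limit points of $A_n$ lie in $[x_-(a),x_+(a)]$.

Conversely, let $J(x)<a$ and choose $\eta>0$ with $(1+\eta)J(x)<a$. Define $Z'(t)$ in the same way as $Z(t)$, but using only the arrivals after time $t-2\ell^2$. The probability that an earlier arrival is still in the queue at time $t-\ell^2$ is at most $\theta e^{-\ell^2}$. If there is none, then $|Z(t)-Z'(t)|\leq e^{-\ell}$.

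Along the times $t=i^{1+\eta}$ these error probabilities are summable. For large $i$ the intervals $(t-2\ell^2,t]$ are disjoint, so the variables $Z'(t)$ are independent. For any neighbourhood $O$ of $x$, the lower bound in Lemma \ref{ldp} gives
$$
\BP[Z'(i^{1+\eta})\in O]\geq i^{-(1+\eta)J(x)/a+o(1)},
$$
and the sum of these probabilities diverges. So $x$ is almost surely a limit point of $Z(t)$, and hence of $A_n$. Let $x$ run over a countable dense subset of $(x_-(a),x_+(a))$, and recall that the set of limit points is closed.
\endpf

For $\theta=a=1$ the interval is roughly $[0.02,\,0.87]$. As $a\to0$ it shrinks to the point $e^{-\theta}$ of Theorem \ref{below}. As $a\to\infty$ it expands to the interval $[0,1]$ of Corollary \ref{above}, and by (\ref{Jends})
$$
\log x_-(a)\sim-\frac a\beta,\qquad\log\big(1-x_+(a)\big)\sim-\frac a\theta .
$$
Thus the two ends are governed by the decay rates of the busy and the idle periods of the queue of fixed points.

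\begin{thebibliography}{99}

\bibitem{AK} K.~B.~Athreya and S.~Karlin, Embedding of urn schemes into continuous time Markov branching processes and related limit theorems, {\it Ann. Math. Statist.} {\bf 39} (1968), 1801--1817.

\bibitem{Book} S.~A.~Book, The Erd\H{o}s--R\'enyi new law of large numbers for weighted sums, {\it Proc. Amer. Math. Soc.} {\bf 38} (1973), 165--171.

\bibitem{dlPG} V.~H.~de la Pe\~na and E.~Gin\'e, {\it Decoupling: From Dependence to Independence}, Springer, 1999.

\bibitem{DZ} A.~Dembo and O.~Zeitouni, {\it Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi, On a new law of large numbers, {\it J. Analyse Math.} {\bf 23} (1970), 103--111.

\bibitem{GI} O.~Galganov and A.~Ilienko, Scaling limit for small blocks in the Chinese restaurant process, arXiv:2502.05578.

\bibitem{GW} J.~Garza and Y.~Wang, Limit theorems for random permutations induced by Chinese restaurant processes, arXiv:2412.02162.

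\bibitem{Gnedin} A.~Gnedin, The dual-population benchmark model, arXiv:2608.15769.

\bibitem{GS} A.~Gnedin and D.~Stark, Random permutations and queues, arXiv:2209.12781.

\bibitem{Hill} J.~D.~Hill, The Borel property of summability methods, {\it Pacific J. Math.} {\bf 1} (1951), 399--409.

\bibitem{Hormann} S.~H\"ormann, Critical behavior in almost sure central limit theory, {\it J. Theoret. Probab.} {\bf 20} (2007), 613--636.

\bibitem{KS} R.~Kiesel and U.~Stadtm\"uller, Erd\H{o}s--R\'enyi--Shepp laws and weighted sums of independent identically distributed random variables, {\it J. Theoret. Probab.} {\bf 9} (1996), 961--982.

\bibitem{LLD} J.~Lu, M.~Li and D.~Dunson, Reducing over-clustering via the powered Chinese restaurant process, arXiv:1802.05392.

\bibitem{Oliveira} R.~Oliveira, Balls-in-bins processes with feedback and Brownian motion, {\it Combin. Probab. Comput.} {\bf 17} (2008), 87--110.

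\bibitem{Tavare} S.~Tavar\'e, The birth process with immigration, and the genealogical structure of large populations, {\it J. Math. Biol.} {\bf 25} (1987), 161--168.

\end{thebibliography}

\end{document}
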